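# Minimal topologies for networked estimation with constant local gains: One incoming link per agent generically suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that track a linear discrete-time system with the networked Kalman-type estimator (NKE). Once per time-step, each agent averages the estimates in its neighborhood with scalar weights and corrects the result with the measurements in that neighborhood. Doostmohammadian and Khan gave conditions on the communication topology for generic observability of the error system. These conditions can demand all $N(N-1)$ directed links, and they do not ensure that a stabilizing gain can be implemented locally.

We determine the exact number of links needed for stability with *constant, local* gains when the fusion weights are part of the design. *First*, for every generically observable sparsity pattern, of any structural rank, we give a network with $N-N_0$ links on which the NKE attains any prescribed decay rate for almost all parameter values. Here $N_0$ counts the agents that observe all nonzero modes unaided, and no network with fewer links has this property. *Second*, we prove the corresponding formula for every jointly detectable numerical plant whose unstable eigenvalues either all have geometric multiplicity one or have no nontrivial root of unity among their ratios. The proof uses the agents' self-weights to reproduce a dynamic compensator without adding states. The resulting gains may be large.

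## I. Introduction

In networked estimation, each agent measures part of a dynamical system and must reconstruct its whole state with help from its neighbors. Links consume power and bandwidth, so one would like to know how few of them suffice. The question is most delicate for *single time-scale* estimators, which exchange one message per link per time-step. Information then ages as it crosses the network, while an unstable plant amplifies the error.

Doostmohammadian and Khan [1] posed this design problem for the NKE. Their main theorem [1, Theorem 5] prescribes two kinds of connections. Each agent receives a direct link from every Type-$\alpha$ agent, that is, every agent whose measurement compensates for the structural rank deficiency of the plant. Each agent also has a path to an agent measuring each parent component of the system digraph. The aim is observability of the networked error system, and the conditions were developed further in [2], [3]. Observability, however, only guarantees a *full* gain matrix, whereas the protocol needs a block-diagonal one. That gain is sought by an iterative matrix inequality method, both in [1] and in the recent survey [4]. Other results on estimators with scalar weights and constant gains bound the instability of the plant [5] or give sufficient conditions for prescribed weights [6].

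Sharp topology conditions are known for richer estimators. Park and Martins [7] proved that detectability from every source component of the network is necessary and sufficient when extra observer states are allowed; see also Wang and Morse [8]. Mitra and Sundaram [9] reached the same condition without extra states, using different weights for different parts of the state. These designs cover all plants and exchange no measurements. Other approaches use several consensus rounds per step [10], couplings adapted to the Jordan form [11], or matrix couplings computed from a nonlinear matrix inequality [12]. To our knowledge, the minimum number of links for the NKE itself has not been determined.

We show that, generically, the NKE with constant gains needs no more links than any of these estimators: at most one incoming link per agent. Compared with [1], this lowers the worst-case count from $N(N-1)$ to $N$, proves that the count is optimal, and supplies a local gain with any prescribed decay rate.

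The lower bound is elementary. The main work is to stabilize a directed ring. If the ratios of distinct eigenvalues avoid roots of unity, it is enough to pass estimates around the ring. This idea comes from incremental estimation [13] and periodic observers [14], and we claim no novelty for it. It does not settle the generic problem, because a sparsity pattern can force such ratios for all parameter values. Our main technical result, Theorem 2, removes this obstruction. Like [7], [8], it relies on a compensator whose order is about the size of the network, but it realizes that compensator within the existing estimates. It does so through high-gain limits of characteristic polynomials, a familiar device in static output feedback [15].

Section II collects background, and Section III states the design problem. Section IV gives the assumptions and classifies the agents. Section V treats state fusion and output fusion and then proves the main result. Section VI summarizes the gain design, Section VII gives examples, and Section VIII concludes.

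## II. Background and Preliminaries

The plant and the measurements are
$$
x_{k+1}=Ax_k+v_k,\qquad y_k^i=C_ix_k+r_k^i,\qquad i=1,\dots,N,
$$
where $x_k\in\mathbb R^n$ and the noises are white, with zero mean and bounded covariance. For a set $S$ of agents, $C_S=\operatorname{col}(C_i:i\in S)$ is the stacked output matrix. The spectral radius is denoted by $\rho(\cdot)$.

### A. Centralized observability

A number $\lambda$ is an *unobservable eigenvalue* of $(A,C)$ if $Ax=\lambda x$ and $Cx=0$ for some $x\ne0$. The pair is observable if and only if it has no such eigenvalue. We use three standard facts.

- **(F1)** If $(A,C)$ is observable, then $(A+GC,C)$ is observable for every $G$, and $G$ can assign any real monic characteristic polynomial of degree $n$.
- **(F2)** (Heymann [16].) If $(A,C)$ is observable and $c\neq0$ is a row of $C$, then $(A+GC,c)$ is observable for some $G$.
- **(F3)** If $c$ is a row and $(A,c)$ is observable, then $b\mapsto c\operatorname{adj}(I-\zeta A)b$ maps $\mathbb R^n$ onto the real polynomials in $\zeta$ of degree less than $n$.

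For (F3), the map is injective because $c(I-\zeta A)^{-1}b=\sum_k cA^kb\,\zeta^k$, and the two spaces have equal dimension.

A matrix is *non-derogatory* if each eigenvalue has geometric multiplicity one. This property passes to invariant subspaces and to quotients by them.

### B. Graph notations

The *system digraph* has an edge $x_j\to x_i$ for each free entry $a_{ij}$ of $A$, and an edge from a state to an output for each free entry of the $C_i$. A set $S$ of agents is *covering* if every cycle of this digraph, including every self-loop, has a path to an output of $S$. Generic observability requires a path from every state to an output, so it implies that the set of all agents is covering.

The *communication network* is a digraph on the agents. The set $\mathcal D_i$ consists of $i$ and all agents $j$ with a link $j\to i$. Self-loops are not counted as links.

### C. Structured systems theory

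"Almost all" means outside a proper algebraic variety in the space of free entries. The next lemma is classical in substance [17], and we include a proof for completeness.

**Lemma 1.** *For almost all parameter values:*

1. *the nonzero eigenvalues of $A$ are simple;*
2. *a set $S$ is covering if and only if $(A,C_S)$ has no nonzero unobservable eigenvalue.*

*Proof.* Let $t$ be the largest number of states covered by disjoint cycles. Then $\det(I-\zeta A)$ has degree at most $t$. Take such a family of cycles, give every edge of its $i$th cycle the weight $i$, and set the other entries to zero. The resulting matrix has $t$ distinct nonzero eigenvalues. Hence neither the coefficient of $\zeta^t$ nor the discriminant vanishes identically, which proves part 1.

If $S$ is not covering, the states with no path to an output of $S$ span an invariant subspace of $\ker C_S$. Their subgraph contains a cycle. By the preceding argument, $A$ has a nonzero eigenvalue on this subspace for almost all values.

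Now let $S$ be covering, and suppose $Ax=\lambda x$ and $C_Sx=0$ with $\lambda\ne0$ and $x\neq0$. Fix the support $Z$ of $x$ and normalize one entry, so that $(\lambda,x)$ has $|Z|$ free complex coordinates. Each state of $Z$ has a predecessor in $Z$, so $Z$ contains a cycle. Therefore some edge leaves $Z$, toward another state or an output of $S$. The rows indexed by $Z$ and by the head of this edge give $|Z|+1$ nonconstant affine equations in disjoint groups of parameters. The parameter values that admit such a pair $(\lambda,x)$ thus form a constructible set of codimension at least one. There are finitely many choices of $S$ and $Z$. ∎

## III. Problem formulation

The NKE of [1], with constant gains $K^i$, is
$$
\widehat x^i_{k|k-1}=\sum_{j\in\mathcal D_i}w_{ij}A\widehat x^j_{k-1|k-1},\qquad
\widehat x^i_{k|k}=\widehat x^i_{k|k-1}+K^i\sum_{j\in\mathcal D_i}C_j^T\big(y^j_k-C_j\widehat x^i_{k|k-1}\big).
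$$
The first step is *state fusion* and the second is *output fusion*. The matrix $W=(w_{ij})$ is row-stochastic, with $w_{ij}>0$ exactly when $j\in\mathcal D_i$. Put $H_i=\sum_{j\in\mathcal D_i}C_j^TC_j$, $D_C=\operatorname{diag}(H_i)$ and $K=\operatorname{diag}(K^i)$. The stacked error obeys $e_k=\widehat Ae_{k-1}+\text{noise}$, where
$$
\widehat A=(I-KD_C)(W\otimes A). \tag{1}
$$

**Definition 1.** Let $0<\tau\le1$. A network is *$\tau$-feasible* if $\rho(\widehat A)<\tau$ for some such $W$ and some constant block-diagonal $K$.

With this design the mean error decays as $O(\tau^k)$ and the error covariance is bounded. We seek a $\tau$-feasible network with as few links as possible.

**Remark 1.**

(i) The matrices $H_i$ and $C_{\mathcal D_i}$ have the same row space. Hence $-K^iH_i$ can be any matrix of the form $\sum_{j\in\mathcal D_i}G_{ij}C_j$.

(ii) The inequality $\rho(\widehat A)<\tau$ survives small changes in $W$. We may therefore use zero weights in a construction and make them positive afterwards. Together with (i), this shows that adding links preserves feasibility.

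(iii) Every unobservable eigenvalue of $(W\otimes A,D_C)$ is an eigenvalue of $\widehat A$, so a feasible design makes this pair detectable. We do not require it to be observable. If $Ax=0$ and $C_{\mathcal D_i}x=0$, then an error $x$ at agent $i$ is unobservable for every $W$, which explains the Type-$\alpha$ links of [1]. Such an error disappears at the next prediction step and does not affect stability.

## IV. Our approach

Fix $\tau$. Let $X$ be the real invariant subspace of $A$ associated with the eigenvalues of modulus at least $\tau$, and let $A_\tau=A|_X$. A set $S$ of agents is *sufficient* if $(A,C_S)$ has no unobservable eigenvalue of modulus at least $\tau$. Equivalently, $(A_\tau,C_S|_X)$ is observable.

### A. Assumptions

The network is static, and the weights and gains are designed off-line from the model. We assume:

**(A1)** The set of all agents is sufficient.

**(A2)** At least one of the following holds:

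- (a) $A_\tau$ is non-derogatory;
- (b) no ratio of two distinct eigenvalues of $A_\tau$ is a root of unity.

Assumption (A1) is necessary by Lemma 2 below. By Lemma 1, (A2a) holds for almost all plants with any given sparsity pattern. There is no condition on the rank or the spectral radius of $A$.

### B. Agent classification

**Definition 2.** An agent $i$ is *autonomous* if $\{i\}$ is sufficient, and $N_0$ is the number of autonomous agents. A *core* is a sufficient set with no sufficient proper subset.

**Lemma 2.** *In a $\tau$-feasible network, every nonempty set $S$ that receives no link from outside is sufficient. In particular, the network has at least $N-N_0$ links.*

*Proof.* The matrix $\widehat A$ is block triangular with respect to $S$ and its complement. If $Ax=\lambda x$ and $C_Sx=0$ with $x\ne0$, then $\mathbf 1\otimes x$ is an eigenvector of its $S$-block with eigenvalue $\lambda$. Thus $|\lambda|<\tau$. Taking $S=\{i\}$ shows that every non-autonomous agent needs an incoming link. ∎

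For $\tau=1$ this obstruction applies to every estimator, including nonlinear and time-varying ones [7].

**Lemma 3.** *A network that is $\tau$-feasible for the restricted plant $(A_\tau,C_i|_X)$ is $\tau$-feasible for the original plant.*

*Proof.* Use the same weights and the same matrices $G_{ij}$, whose ranges lie in $X$. Then $X^N$ is invariant under $\widehat A$, and the restriction is the error matrix of the restricted plant. On the quotient, $\widehat A$ induces $W\otimes A'$, where $A'$ is the map induced by $A$ on $\mathbb R^n/X$. Since $W$ is stochastic, $\rho(W\otimes A')=\rho(A')<\tau$. ∎

## V. Recovering stability

In Subsections A–C we work with the restricted plant and again call it $(A,C_i)$, with dimension $n$. Thus $A$ is invertible. We fix a core $\{0,1,\dots,m\}$ of size $s=m+1\ge2$ and connect it as the ring
$$
0\to1\to\cdots\to m\to0 .
$$
The core observes $A$, and no proper subset of it does.

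### A. Results on the ring polynomial

Write the weights as
$$
w_{00}=1-\epsilon,\quad w_{0m}=\epsilon,\qquad w_{jj}=\delta_j,\quad w_{j,j-1}=1-\delta_j\quad(1\le j\le m),
$$
with all parameters in $[0,1]$. Put $F_j=A(I-K^jH_j)$. By Remark 1(i), the admissible matrices are
$$
F_j=A+G_j'C_{j-1}+G_jC_j,
$$
where $G_j,G'_j$ are arbitrary and $C_{-1}=C_m$.

Let $\mathcal P$ be the closure of the set of all polynomials $\det(I-\zeta\widehat A)$ obtained in this way. Their degrees are at most $ns$, so a pointwise limit of members of $\mathcal P$ on an interval again belongs to $\mathcal P$. **Our goal is to show that $1\in\mathcal P$.** The characteristic polynomial of $\widehat A$ can then be brought arbitrarily close to $z^{ns}$, so $\rho(\widehat A)$ can be made arbitrarily small.

For $1\le j\le m$, define
$$
P_j=\det(I-\delta_j\zeta F_j),\qquad T_j=(1-\delta_j)F_j(I-\delta_j\zeta F_j)^{-1}.
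$$

**Lemma 4.** *On the ring,*
$$
\det(I-\zeta\widehat A)=P_1\cdots P_m\,\det\!\big(I-(1-\epsilon)\zeta F_0-\epsilon\zeta^sT_m\cdots T_1F_0\big). \tag{2}
$$

*Proof.* Exchanging the two factors in (1) shows that the left side is the determinant of $I-\zeta(W\otimes I)\operatorname{diag}(F_j)$. Its blocks indexed by $1,\dots,m$ form a block triangular matrix with determinant $P_1\cdots P_m$. If block row $j\geq1$ annihilates $\operatorname{col}(p_0,\dots,p_m)$, then $F_jp_j=\zeta T_jF_{j-1}p_{j-1}$. Substituting these relations into block row $0$ gives the Schur complement in (2). ∎

### B. State fusion

We first let each agent adopt its predecessor's estimate and correct it with its own measurement only.

**Theorem 1.** *If $\big(A^s,\operatorname{col}(C_jA^j:0\le j\le m)\big)$ is observable, then $1\in\mathcal P$. This is the case under (A2b).*

*Proof.* Take $\epsilon=1$, $\delta_j=0$ and $F_j=A+G_jC_j$. Then (2) equals $\det(I-\zeta^sF_m\cdots F_0)$, and telescoping gives
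$$
F_m\cdots F_0=A^s+\sum_{j=0}^m(F_m\cdots F_{j+1}G_j)\,C_jA^j .
$$
By (F1), there are $L_j$ for which $A^s+\sum_jL_jC_jA^j$ is nilpotent. Choose $G_m,G_{m-1},\dots,G_0$ in turn, so that $F_j$ is invertible and $F_m\cdots F_{j+1}G_j$ is as close to $L_j$ as desired. This is possible because $\det(A+G_jC_j)$ is a nonzero polynomial in $G_j$. Hence $1\in\mathcal P$.

For $\omega\ne0$, we have $\ker(A^s-\omega I)=\bigoplus_{\lambda^s=\omega}\ker(A-\lambda I)$. Under (A2b), at most one summand is nonzero. Every eigenvector $x$ of $A^s$ is therefore an eigenvector of $A$, and $C_jA^jx=\lambda^jC_jx\ne0$ for some $j$. ∎

Section VII gives a pattern for which these weights fail, whatever the gains, on an open set of parameter values.

### C. Output fusion

We now assume that $A$ is non-derogatory and use the predecessor's measurement as well. Agent $0$ will keep almost all of its own estimate. Agents $1,\dots,m-1$ will carry two scalar signals along the ring, filtering one of them through their self-weights. Agent $m$ will feed both signals back to agent $0$. The signals travel in directions that only one measurement detects.

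**Lemma 5.** *There are rows $c_j$ in the row space of $C_j$, $A$-invariant subspaces $U_j$, and vectors $u_j\in U_j$ such that $(A,\operatorname{col}(c_0,\dots,c_m))$ is observable and*
$$
c_ju_j=1,\qquad c_lU_j=0\quad(l\ne j). \tag{3}
$$

*Proof.* The matrix $A$ has finitely many eigenvectors up to scaling. A generic real combination $c_j$ of the rows of $C_j$ satisfies $c_jx\ne0$ for each eigenvector $x$ with $C_jx\ne0$. This gives observability. Let $U_j$ be the unobservable subspace of $(A,\operatorname{col}(c_l:l\ne j))$. It is nonzero because the agents form a core. Joint observability implies that $c_j$ does not vanish on it. ∎

Lemmas 6–8 assume $m\ge2$. The first shows that two consecutive agents can apply any second-order filter to one signal while forwarding their own readings unfiltered. Convergence *modulo* a subspace means convergence after composition with the quotient map.

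**Lemma 6.** *Let $1\le j\le m-2$, $h\in U_m$ and $\Lambda,\mu_j,\mu_{j+1}\in\mathbb R$. Let $q=1-a_1\zeta-a_2\zeta^2$ be real, and let $\Omega$ be a compact interval around $0$ on which $q\neq0$. There is a sequence of weights and gains for agents $j$ and $j+1$ along which, uniformly on $\Omega$, $P_jP_{j+1}\to q$ and*
$$
T_{j+1}T_j\to A^2+\frac{\Lambda}{q}\,u_{j+1}c_{j-1}+h\,(\mu_jc_j+\mu_{j+1}c_{j+1}A)
\quad\text{modulo }J=U_{j-1}+U_j. \tag{4}
$$

*Proof.* Let $\kappa$ be large, put $\theta=\kappa^{-2}$, and take $\delta_j=\delta_{j+1}=\delta$. Choose the admissible matrices
$$
F_j=A+\delta^{-1}E+R,\qquad F_{j+1}=A+\delta^{-1}\theta u_jc_j+R',
$$
where
$$
\begin{aligned}
E&=u_{j-1}(a_1c_{j-1}+a_2\kappa^{-1}c_j)+\kappa u_jc_{j-1},\\
R&=\mu_jA^{-1}h\,(c_j+\kappa\theta^{-1}c_{j-1}),\\
R'&=\delta\,(\kappa^{-1}\Lambda u_{j+1}-\mu_j\theta^{-1}h)\,c_j+\mu_{j+1}h\,c_{j+1}.
\end{aligned}
$$
We first let $\delta\to0$ with $\kappa$ fixed. By (3),
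$$
P_j\to\det(I-\zeta E)=q,\qquad P_{j+1}\to1-\theta\zeta .
$$

*Agent $j$.* Fix $\xi\in\mathbb R^n$ and put $p=(1-\delta)(I-\delta\zeta F_j)^{-1}\xi$. Then $p\to p^\circ=(I-\zeta E)^{-1}\xi$, and $p^\circ\equiv\xi$ modulo $J$. The scalars $\sigma=c_{j-1}p^\circ$ and $\sigma'=c_jp^\circ$ satisfy
$$
\sigma=c_{j-1}\xi+\zeta(a_1\sigma+a_2\kappa^{-1}\sigma'),\qquad \sigma'=c_j\xi+\kappa\zeta\sigma .
$$
Consequently,
$$
\sigma=\big(c_{j-1}\xi+a_2\kappa^{-1}\zeta\,c_j\xi\big)/q. \tag{5}
$$
The vector $\xi'=T_j\xi=F_jp$ satisfies $\delta\xi'\to Ep^\circ\in J$, and $\xi'\to A\xi+Rp^\circ$ modulo $J$.

*Agent $j+1$.* Put $p'=(1-\delta)(I-\delta\zeta F_{j+1})^{-1}\xi'$. Since $c_jEp^\circ=\kappa\sigma$,
$$
\delta p'\to(I-\zeta\theta u_jc_j)^{-1}Ep^\circ\in J,\qquad \delta\,c_jp'\to\frac{\kappa\sigma}{1-\theta\zeta}.
$$
Modulo $J$ we have $p'\equiv(1-\delta)\xi'+\zeta(A+R')(\delta p')$. The last term tends to zero modulo $J$, because $AJ\subseteq J$ and $c_{j+1}J=0$. Hence $p'\to A\xi+Rp^\circ$ modulo $J$. Since $Rp^\circ\in U_m$ and $j+1<m$, it follows that $c_{j+1}p'\to c_{j+1}A\xi$.

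The output $T_{j+1}T_j\xi=F_{j+1}p'$ equals $Ap'+R'p'$ modulo $J$. Its limit modulo $J$ is therefore
$$
A^2\xi+\frac{\Lambda\sigma}{1-\theta\zeta}\,u_{j+1}
+\mu_jh\Big[\sigma'+\frac{\kappa}{\theta}\Big(\sigma-\frac{\sigma}{1-\theta\zeta}\Big)\Big]
+\mu_{j+1}h\,c_{j+1}A\xi .
$$
Substituting $\sigma'=c_j\xi+\kappa\zeta\sigma$ shows that the bracket equals
$$
c_j\xi-\frac{\kappa\theta\zeta^2\sigma}{1-\theta\zeta}.
$$
Now let $\kappa\to\infty$. Then $\theta\to0$ and $\kappa\theta\to0$, and (5) gives $\sigma\to c_{j-1}\xi/q$. This yields (4). Both limits are uniform on $\Omega$, so a diagonal sequence has the required properties. ∎

We next connect these pairs in series and close the ring.

**Lemma 7.** *Let $Q$ be a product of $\lfloor(m-1)/2\rfloor$ real polynomials $q_i$, each of degree at most two with $q_i(0)=1$. Let $g=\sum_{l=1}^{m-1}\mu_lc_lA^{l-1}$ with real $\mu_l$. For every admissible $F_0$ and all $B_1,B_2\in\mathbb R^n$,*
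$$
Q\,\det\!\Big(I-\zeta F_0-\zeta^s\big(B_1c_0/Q+B_2g\big)\Big)\in\mathcal P. \tag{6}
$$

*Proof.* Take $\delta_m=0$ and $F_m=A+\epsilon^{-1}(B_1c_{m-1}+B_2c_m)$. Let $\epsilon\to0$ in (2), keeping all other parameters fixed. With $T=T_{m-1}\cdots T_1$, we obtain
$$
P_1\cdots P_{m-1}\det\!\big(I-\zeta F_0-\zeta^s(B_1c_{m-1}+B_2c_m)TF_0\big)\in\mathcal P. \tag{7}
$$

Divide agents $1,\dots,m-1$ into the consecutive groups $\{1,2\},\{3,4\},\dots$, with the single agent $m-1$ as the last group if $m$ is even. Fix $\Lambda>0$ and a compact interval around $0$ on which $Q\neq0$. For the $i$th group, with first agent $j$ and last agent $j'$, put $h=\Lambda A^{j'-m+1}u_m$. If the group is a pair, apply Lemma 6 with $q=q_i$. If it is the single agent, set $q_i=1$, $\delta_{m-1}=0$ and
$$
F_{m-1}=A+\Lambda u_{m-1}c_{m-2}+\mu_{m-1}h\,c_{m-1}.
$$
Then $P_1\cdots P_{m-1}\to Q$.

Write $J_l=U_0+\cdots+U_l$, with $J_{-1}=0$. The matrices $F_j$ and $F_{j'}$ coincide with $A$ on $J_{j-2}$, so the product of the group's matrices $T_l$ leaves this subspace invariant. It thus induces a map $\mathbb R^n/J_{j-2}\to\mathbb R^n/J_{j'-1}$, and these induced maps converge. We may therefore compose their limits. By induction on $i$, using (3) and (4),
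$$
T_{j'}\cdots T_1\to A^{j'}+\frac{\Lambda}{q_i}\,u_{j'}\pi_{i-1}
+\Lambda A^{j'-m+1}u_m\sum_{l=1}^{j'}\mu_lc_lA^{l-1}\quad\text{modulo }J_{j'-1},
$$
where the rows $\pi_i$ are defined by
$$
\pi_0=c_0,\qquad \pi_i=c_{j'}A^{j'}+\Lambda\pi_{i-1}/q_i .
$$
In the induction step, the group reads $\pi_{i-1}$ through $c_{j-1}$. The preceding term in $U_{j-1}$ is absorbed in $J_{j'-1}$. The accumulated term in $U_m$ is invisible to the group and is only multiplied by a power of $A$.

The rows $c_{m-1}$ and $c_m$ annihilate $J_{m-2}$. If there are $\ell$ groups, it follows that
$$
c_{m-1}T\to\pi_\ell=\Lambda^\ell c_0/Q+O(\Lambda^{\ell-1}),\qquad c_mT\to c_mA^{m-1}+\Lambda g .
$$
Replace $B_1,B_2$ in (7) by $\Lambda^{-\ell}B_1,\Lambda^{-1}B_2$. Take the limit just computed, and then let $\Lambda\to\infty$. This gives
$$
Q\det\!\big(I-\zeta F_0-\zeta^s(B_1c_0/Q+B_2g)F_0\big)\in\mathcal P.
$$
By the identity $\det(I-MF_0)=\det(I-F_0M)$, this is (6) with $F_0B_1,F_0B_2$ in place of $B_1,B_2$. Hence (6) holds whenever $F_0$ is invertible. The invertible admissible matrices are dense because $A$ is invertible, and $\mathcal P$ is closed. ∎

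Let $V$ be the unobservable subspace of $(A,\operatorname{col}(c_1,\dots,c_{m-1}))$. Let $\bar A$ be the map induced by $A$ on $\mathbb R^n/V$, and put
$$
d=n-\dim V,\qquad \chi=\det(I-\zeta\bar A).
$$

**Lemma 8.** *Let $q$ be a real polynomial with $q(0)=1$ and $\deg q\le m$. Let $\nu_0\in\mathbb R$, and let $\nu_1,\nu_2$ be real polynomials of degree less than $d$. Then*
$$
(q-\nu_0\zeta^s)(\chi-\zeta^s\nu_1)-\zeta^{2s}\nu_2\in\mathcal P. \tag{8}
$$

*Proof.* The polynomial $q$ is a product of $\lceil m/2\rceil=1+\lfloor(m-1)/2\rfloor$ real factors of degree at most two with constant term one. Write $q=q_0Q$, where $q_0$ is one of these factors.

The space $V$ contains $u_0$ and $u_m$, so $\dim V\ge2$ and $c_V=c_0|_V$ is nonzero. The rows $c_0$ and $c_m$ jointly observe $A|_V$, since the other rows vanish on $V$. By (F2) and (F1), there are $f,f'\in V$ such that
$$
F_0=A+fc_0+f'c_m
$$
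has a restriction $F_V$ to $V$ with $(F_V,c_V)$ observable and $\det(I-\zeta F_V)=q_0$.

The row $g$ of Lemma 7 vanishes on $V$ and induces a row $\bar g$ on the quotient. If $x$ is an eigenvector of $\bar A$ with eigenvalue $\lambda$, then $\bar gx=\sum_l\mu_l\lambda^{l-1}c_lx$ is a nonzero linear form in the $\mu_l$. Since $\bar A$ is non-derogatory, there are finitely many such forms up to scaling. Choose real $\mu_l$ at which none of them vanishes. Then $(\bar A,\bar g)$ is observable.

By (F3), there are vectors $b,L_1,L_2$ with
$$
c_V(I-\zeta F_V)^{-1}b=\frac1{q_0},\qquad \bar g(I-\zeta\bar A)^{-1}L_i=\frac{\nu_i}{\chi}\quad(i=1,2).
$$
In coordinates adapted to $V$,
$$
F_0=\begin{bmatrix}F_V&*\\0&\bar A\end{bmatrix},\qquad c_0=[\,c_V\ \ *\,],\qquad g=[\,0\ \ \bar g\,].
$$
Take $B_1=\operatorname{col}(\nu_0b,\eta L_2)$ and $B_2=\operatorname{col}(\eta^{-1}b,L_1)$ in (6). Conjugate the matrix there by $\operatorname{diag}(\eta I,I)$ and let $\eta\to0$. The terms involving starred blocks vanish, leaving
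$$
I-\zeta\begin{bmatrix}F_V&0\\0&\bar A\end{bmatrix}
-\zeta^s\begin{bmatrix}\nu_0b&b\\L_2&L_1\end{bmatrix}
\begin{bmatrix}c_V/Q&0\\0&\bar g\end{bmatrix}.
$$
By the determinant formula for a rank-two update, $Q$ times its determinant equals
$$
q\chi\,\det\!\left(I_2-\zeta^s\begin{bmatrix}\nu_0/q&1/q\\ \nu_2/\chi&\nu_1/\chi\end{bmatrix}\right),
$$
which is the polynomial in (8). ∎

**Theorem 2.** *If $A$ is non-derogatory, then $1\in\mathcal P$ for the ring through any core of size $s\ge2$, in any order.*

*Proof.* If $s=2$, each agent has all the measurements of the core. Take $W=I$ and make both matrices $F_j$ nilpotent by (F1).

Let $s\ge3$. If every $c_jA$ is a multiple of $c_j$, observability implies that the rows $c_j$, and hence the rows $c_jA^j$, have rank $n$. Theorem 1 then applies.

Otherwise, rotate the labels so that $c_1$ and $c_1A$ are independent. The $m$ rows $c_1,c_1A,c_2,\dots,c_{m-1}$ vanish on $V$. They are independent, as one sees by evaluating a linear relation at $u_2,\dots,u_{m-1}$. Therefore $d\ge m$.

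Let $q^\star$ be the Taylor polynomial of $1/\chi$ through degree $m$, and put $q=q^\star+t\zeta^m$. Then
$$
q\chi=1+t\zeta^m+\zeta^s\phi,\qquad \deg\phi<d .
$$
The polynomial in (8) becomes
$$
1+t\zeta^m+\zeta^s(\phi-\nu_0\chi-q\nu_1)+\zeta^{2s}(\nu_0\nu_1-\nu_2). \tag{9}
$$
The coefficient of $\zeta^m$ in the series $\chi/q$ is a constant minus $t$, so it is nonzero for all small $t\ne0$. We can thus choose $\nu_0$ so that the coefficient of $\zeta^m$ in $(\phi-\nu_0\chi)/q$ vanishes. Let $\nu_1$ be the Taylor polynomial of this series through degree $m$. Then $\deg\nu_1\le m-1<d$, and
$$
\phi-\nu_0\chi-q\nu_1=\zeta^s\psi,\qquad \deg\psi\le\max(d,2m-1)-s<d .
$$
With $\nu_2=\psi+\nu_0\nu_1$, the polynomial (9) equals $1+t\zeta^m$. It belongs to $\mathcal P$ by Lemma 8, and letting $t\to0$ gives $1\in\mathcal P$. ∎

### D. Main result

We return to the original plant and all $N$ agents.

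**Theorem 3.** *Let $0<\tau\le1$, and assume (A1) and (A2). The minimum number of links in a $\tau$-feasible network is $N-N_0$. It is attained by each of the following networks.*

1. *If $N_0\ge1$: the autonomous agents receive no link, and every other agent receives one link and is reachable from an autonomous agent.*
2. *If $N_0=0$: the agents of any core form a directed ring, in any order, and every other agent receives one link and is reachable from the ring.*

*If $N\geq2$ and the set of all agents is a core, the $\tau$-feasible networks with the fewest links are exactly the directed rings through all agents.*

*Proof.* Lemma 2 gives the lower bound, and the networks described have $N-N_0$ links. By Lemma 3, it suffices to prove feasibility for the restricted plant.

In case 1, (F1) makes the diagonal block of $\widehat A$ at each autonomous agent nilpotent. In case 2, a core exists by (A1) and has at least two agents. The block of $\widehat A$ belonging to its ring can be given spectral radius below $\tau$, by Theorem 2 under (A2a) and by Theorem 1 under (A2b).

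Give every remaining agent zero gain and weight one on its incoming link. Ordering these agents by their distance from the autonomous agents or from the ring makes $\widehat A$ block triangular, with zero diagonal blocks at these agents. Thus $\rho(\widehat A)<\tau$, and Remark 1(ii) provides positive weights.

For the last claim, $N_0=0$, so in a feasible network with $N$ links every agent has exactly one incoming link. Following these links backward leads to a cycle that no link enters from outside. Its agents form a sufficient set by Lemma 2, and hence include all agents. ∎

**Theorem 4 (Generic minimal topology).** *Fix a sparsity pattern for which the set of all agents is covering, for instance a generically observable pattern. Let $N_0$ be the number of agents $i$ for which $\{i\}$ is covering. There is a network with $N-N_0$ links, depending only on the pattern, such that for almost all parameter values:*

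1. *this network is $\tau$-feasible for every $\tau\in(0,1]$;*
2. *no network with fewer links has this property, and none is even $1$-feasible once $A$ is multiplied by a sufficiently large scalar.*

*Proof.* Take parameter values as in Lemma 1, and take $\tau$ below the modulus of every nonzero eigenvalue of $A$. Then (A2a) holds, and the sufficient sets are exactly the covering sets. The autonomous agents and the cores are therefore determined by the pattern, and so are the networks of Theorem 3. Feasibility for all small $\tau$ implies feasibility for all $\tau$, which proves part 1.

With fewer links, some agent that is not covering receives no link. It has a nonzero unobservable eigenvalue $\lambda$, so Lemma 2 excludes every $\tau\le|\lambda|$. Scaling $A$ makes $|\lambda|\ge1$. ∎

**Remark 2.** Case 1 of Theorem 3 does not use (A2). We do not determine the minimum when $N_0=0$ and both parts of (A2) fail. It then lies between $N$ and $N+s-2$, where $s$ is the size of a smallest core. For the upper bound, one core agent receives a link from each of the other $s-1$, runs a centralized observer, and sends its estimate to the other $N-1$ agents.

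## VI. Design of local estimator gain

The topology of Theorem 4 requires only reachability tests in the system digraph. If no agent is covering alone, start from all agents and delete one at a time while the remaining set stays covering. What remains is a core.

The weights and gains depend on the numerical plant. When Theorem 1 applies, they come from one pole placement for $A^s$. In the remaining case with $s\ge3$, the proof of Theorem 2 gives the following procedure. Each parameter is fixed before the next one is chosen, close enough to its limit that the resulting polynomial has no zero in $|\zeta|\le1/\tau$.

1. Choose a small $t\ne0$ and compute $q,\nu_0,\nu_1,\nu_2$.
2. Factor $q$, and compute $F_0,g,b,L_1,L_2$ as in Lemma 8.
3. Choose $\eta$ small. Perturb $F_0$ to be invertible, and replace each $B_i$ by $F_0^{-1}B_i$.
4. Choose $\Lambda$ large, then $\kappa$ large, then $\delta$ small, and then $\epsilon$ small, with the gains given in Lemmas 6 and 7.
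5. Make the zero weights slightly positive, and recover the $K^i$ from Remark 1(i).

These nested choices can produce very large gains. The error covariance is bounded for each resulting design, but we give no bound on its size.

## VII. Illustrative examples

**The seven-state system of [1].** Its digraph contains $x_1\leftrightarrow x_2\to x_3\to x_4$, a parent component $\{x_4,x_5,x_6\}$, and a self-loop at $x_7$ with an edge $x_7\to x_6$. Agents $a,b,c$ measure $x_3,x_5,x_7$, respectively. Only $b$ is covering alone, so the two links $b\to a$ and $b\to c$ are optimal.

The networks proposed in [1] have four and three links. The three-link network, obtained from the main theorem there, consists of $a\to b$, $a\to c$ and $c\to a$. No link enters $\{a,c\}$. By the proof of Lemma 2, the eigenvalues of the parent component remain in $\widehat A$ for all weights and all local gains. That network therefore fails whenever this component is unstable.

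**A quadratic saving.** Take $N\ge2$ disjoint subsystems, each a directed three-cycle feeding a fourth state. Agent $i$ measures the fourth state of subsystem $i$. The pattern is generically observable and every agent is of Type-$\alpha$, so [1, Theorem 5] prescribes all $N(N-1)$ links. By Theorem 4, a ring with $N$ links suffices and is optimal.

This example also shows why Theorem 2 is needed. Let $3$ divide $N$, and let $\omega_i\neq0$ be the product of the cycle weights of subsystem $i$. That subsystem has a three-dimensional invariant subspace on which $A^3=\omega_iI$. Among the rows $C_jA^j$ and $C_{j-1}A^j$, $0\le j\le m$, only two are nonzero on this subspace. Some nonzero $x$ in it is therefore annihilated by all of them, and
$$
F_m\cdots F_0\,x=A^Nx=\omega_i^{N/3}x
$$
for all gains. If $|\omega_i|>1$, the weights of Theorem 1 cannot stabilize the error, even with output fusion. The design of Theorem 2 does so on the same ring, for almost all such values.

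## VIII. Conclusion

For every generically observable pattern and almost all parameter values, exactly $N-N_0$ links are needed for the NKE to attain arbitrary decay rates with designed scalar weights and constant local gains. Structural rank deficiency costs no additional links. When no agent can work alone, a ring through a minimal covering set, with trees attached, is optimal. For a prescribed rate, the same formula holds for every numerical plant satisfying (A1) and (A2).

Two questions remain open. One is whether (A2) can be dropped. The other is how much noise amplification is unavoidable on a minimal network, and how quickly extra links reduce it.

## References

[1] M. Doostmohammadian and U. A. Khan, "On the genericity properties in networked estimation: Topology design and sensor placement," arXiv:1208.3691, 2012.

[2] M. Doostmohammadian and U. A. Khan, "Graph-theoretic distributed inference in social networks," *IEEE J. Sel. Topics Signal Process.*, vol. 8, no. 4, 2014; arXiv:1402.0918.

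[3] M. Doostmohammadian and U. A. Khan, "Minimal sufficient conditions for structural observability/controllability of composite networks via Kronecker product," arXiv:1912.03470, 2019.

[4] M. Doostmohammadian, M. Shamsi, H. Zayyani, N. Meskin, H. R. Rabiee, S. Pequito, and U. A. Khan, "Distributed algorithms for filtering, estimation, and fault detection over cyber-physical-systems: A tutorial and survey," arXiv:2609.29640, 2026.

[5] U. A. Khan and A. Jadbabaie, "Networked estimation under information constraints," arXiv:1111.4580, 2011.

[6] I. Matei and J. S. Baras, "Consensus-based linear distributed filtering," *Automatica*, vol. 48, no. 8, pp. 1776–1782, 2012.

[7] S. Park and N. C. Martins, "A class of LTI distributed observers for LTI plants: Necessary and sufficient conditions for stabilizability," arXiv:1401.0926, 2014.

[8] L. Wang and A. S. Morse, "A distributed observer for a time-invariant linear system," *IEEE Trans. Autom. Control*, vol. 63, no. 7, pp. 2123–2130, 2018.

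[9] A. Mitra and S. Sundaram, "Distributed observers for LTI systems," *IEEE Trans. Autom. Control*, vol. 63, no. 11, pp. 3689–3704, 2018.

[10] L. Wang, J. Liu, A. S. Morse, and B. D. O. Anderson, "A distributed observer for a discrete-time linear system," arXiv:1903.05486, 2019.

[11] G. Fattore, M. E. Valcher, R. Gao, and G.-H. Yang, "Distributed observer design for discrete-time LTI systems via Jordan canonical form," arXiv:2605.00210, 2026.

[12] R. Zhao, G. Yang, J. Fleming, and B. Chen, "Distributed state estimation for discrete-time LTI systems: The design trilemma and a novel framework," arXiv:2603.20144, 2026.

[13] C. G. Lopes and A. H. Sayed, "Incremental adaptive strategies over distributed networks," *IEEE Trans. Signal Process.*, vol. 55, no. 8, 2007.

[14] S. Bittanti and P. Colaneri, *Periodic Systems: Filtering and Control*. Springer, 2009.

[15] X. A. Wang, "Grassmannian, central projection, and output feedback pole assignment of linear systems," *IEEE Trans. Autom. Control*, vol. 41, no. 6, 1996.

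[16] M. Heymann, "Comments on 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Autom. Control*, vol. 13, no. 6, 1968.

[17] S. Hosoe and K. Matsumoto, "On the irreducibility condition in the structural controllability theorem," *IEEE Trans. Autom. Control*, vol. 24, no. 6, 1979.
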